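# A Counting Proof of the Communication Lower Bound for Matricized Tensor Times Khatri-Rao Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballard, Knight, and Rouse bounded from below the data movement of the matricized tensor times Khatri-Rao product (MTTKRP), using a Hölder-Brascamp-Lieb inequality, a linear program, and Lagrange multipliers. We prove their theorem with two short counts and the inequality of arithmetic and geometric means. The idea is to end a segment of the computation when it has used as many tensor entries as fast memory can hold. No optimization problem then arises, and the leading constant improves by a factor of $3^{2-1/N}$ for $N$-way tensors. The same counts give the parallel lower bounds.

## I. Introduction

The CP decomposition is a standard way to compress and interpret multidimensional data [2]. Most of the time spent computing it goes to MTTKRP, whose speed depends heavily on how much data is moved. The main theorem of Ballard, Knight, and Rouse [1, Theorem 4.1] limits what any schedule can achieve. For an $N$-way tensor with $I$ entries, rank $R$, and fast memory of size $M$, it states that the number $W$ of loads and stores satisfies

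$$W\;\ge\;\frac{1}{3^{2-1/N}}\,\frac{NIR}{M^{1-1/N}}-M. \tag{1}$$

Our aim is to make this theorem elementary. The proofs we know of fix the communication in a segment of the execution and then maximize its arithmetic over all ways of dividing the data among the arrays. We fix the number of tensor entries in a segment instead. The arithmetic is then bounded by a *linear* function of the remaining data, so we can simply add over segments.

In this paper we

- prove $W\ge NIR/M^{1-1/N}-2M$, which implies (1) for all values of the parameters, together with its parallel counterpart (Section IV-B);
- derive the two memory-independent theorems of [1] in a few lines each, with the constants that the proofs in [1] establish (Section IV-C);
- show that our sequential constant is within a factor $1+1/N$ of optimal, and that the larger constants stated in those two theorems cannot hold (Sections V and VI).

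The whole proof of (1) consists of Fact 4.1, Lemma 4.1, and Theorem 4.1. Section II gives the definitions and Section III reviews earlier work.

## II. Preliminaries

### A. MTTKRP

Let $N\ge2$, let $\mathcal X$ be an $I_1\times\cdots\times I_N$ tensor, and put $I=I_1\cdots I_N$. Fix a mode $n$, and for each $k\ne n$ let $\mathbf A^{(k)}$ be an $I_k\times R$ matrix. MTTKRP computes the $I_n\times R$ matrix

$$\mathbf B^{(n)}(i_n,r)=\sum_{\mathbf i}\mathcal X(\mathbf i)\prod_{k\ne n}\mathbf A^{(k)}(i_k,r),$$

where the sum is over all $\mathbf i=(i_1,\dots,i_N)$ with the given $n$-th index. As in [1], an *MTTKRP algorithm* evaluates each product as a single $N$-ary multiply and adds up the products in any order.

We call each of the $IR$ pairs $(\mathbf i,r)$ an *iteration*. It *touches* one tensor entry, $\mathcal X(\mathbf i)$, and $N$ matrix entries, namely $\mathbf B^{(n)}(i_n,r)$ and the $\mathbf A^{(k)}(i_k,r)$. For a set $F$ of iterations, $x(F)$ is the number of distinct tensor entries touched and $y(F)$ is the number of distinct matrix entries touched.

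We fix one final copy of each output entry and disregard values that do not lead to it. Thus each iteration is counted once, even if it is recomputed. Every remaining value is either a copy of an input entry or a *partial sum* of one output entry. A single product and a finished entry both count as partial sums.

### B. Computation Models

*Sequential model.* Arithmetic takes place in a fast memory that holds $M$ values. A *load* copies one value from an unbounded slow memory, and a *store* copies one value to it. Inputs may start, and outputs may finish, in either memory.

*Parallel model.* Each of $P$ processors computes in a local memory that holds $M$ values. It exchanges single values with the others by *sends* and *receives*. For one processor, these play the roles of stores and loads.

## III. Related Work

### A. Communication Lower Bounds

Dividing an execution into segments with equal communication goes back to Hong and Kung [3]. Irony *et al.* [4] bounded the work in such a segment of a matrix multiplication with the Loomis-Whitney inequality [5]. Christ *et al.* [6] treated general loop nests with Hölder-Brascamp-Lieb (HBL) inequalities. The proof of (1) in [1] applies an HBL inequality, selects its exponents by linear programming, and maximizes the resulting product with Lagrange multipliers.

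Later work sharpens or extends this method. Smith *et al.* [7] optimize the segment length as well, and obtain the best possible leading term for matrix multiplication, which is the case $N=2$. Ziogas *et al.* [8] obtain the leading term $3IR/M^{2/3}$ for $N=3$ by optimizing tile sizes and segment size in the framework of Kwasniewski *et al.* [9]. Our leading term agrees with both. Dinh *et al.* [10] replace the geometric inequalities by entropy inequalities and a linear program, and note that tighter constants call for nonlinear optimization.

Two of our ingredients have clear precedents. Lemma 4.1 is a consequence of the HBL inequality used in [1], and our direct proof of it uses slicing, as the arguments in [3], [5] do. Segments defined by their arithmetic, rather than their communication, were used for Strassen's algorithm by Ballard *et al.* [11] and by Bilardi and De Stefani [12]. The step we have not seen elsewhere is to cut at exactly $M$ entries of one input array, so that these entries cancel the memory contents at the cuts.

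Our memory-independent arguments follow the outline in [1], which comes from [13], [14]. Ballard and Rouse [15] give a more general memory-independent bound, which we do not treat.

### B. Algorithms for MTTKRP

Blocked sequential and parallel algorithms are given in [1]. Methods that share partial products among iterations, for example by forming the Khatri-Rao product explicitly [16], lie outside the model of [1] and of this paper.

## IV. Lower Bounds

### A. Preliminary Lemmas

We first record the usual observation about where data must come from and go to (compare [1], [4]).

**Fact 4.1.** *Consider any run of consecutive instructions. An input entry touched in the run is in fast memory at its start or is loaded during it. An output entry touched in the run has a partial sum that is in fast memory at its end or is stored during it.*

Indeed, the operands of a multiply must be in fast memory. Its result must reach the output, so some partial sum containing the result outlives the run, and only a store can put that sum in slow memory.

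The only inequality we need is obtained one column at a time.

**Lemma 4.1.** *Every set $F$ of iterations satisfies*

$$N|F|\le x(F)^{1-1/N}\,y(F).$$

*Proof.* Let $F_r$ consist of the iterations of $F$ with last index $r$, and let $y_{k,r}$ be the number of values that $i_k$ takes in $F_r$. Then $y(F)=\sum_{k,r}y_{k,r}$. Different iterations of $F_r$ touch different tensor entries, so $|F_r|\le x(F)$. Also $|F_r|\le\prod_k y_{k,r}$. By the inequality of arithmetic and geometric means (AM-GM),

$$|F_r|\le x(F)^{1-1/N}\Big(\prod_{k}y_{k,r}\Big)^{1/N}\le x(F)^{1-1/N}\,\frac1N\sum_{k}y_{k,r}.$$

Now sum over $r$. ∎

### B. Memory-Dependent Lower Bounds

**Theorem 4.1.** *The number $W$ of loads and stores in a sequential MTTKRP algorithm satisfies*

$$W\;\ge\;\frac{NIR}{M^{1-1/N}}-2M. \tag{2}$$

*In particular, (1) holds.*

*Proof.* Scan the instructions in order. Place a *cut* just before any multiply that would raise to $M+1$ the number of distinct tensor entries touched since the last cut. Count the start and the end as cuts too, so that there are $K$ segments and $K+1$ cuts.

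Suppose segment $s$ touches $x_s$ tensor entries and $y_s$ matrix entries. An iteration touches only one tensor entry, so $x_s=M$ for $s<K$, and $x_K\le M$. Adding Lemma 4.1 over the segments gives

$$NIR\le M^{1-1/N}\sum_s y_s. \tag{3}$$

By Fact 4.1, a segment can charge each entry it touches either to one of its own loads or stores, or to a value in fast memory at a cut. It uses its opening cut for input entries and its closing cut for output entries. Nothing is charged twice: a value at a cut can be charged only by the following segment if it is an input entry, and only by the preceding segment if it is a partial sum. Therefore

$$(K-1)M+\sum_s y_s\;\le\;\sum_s(x_s+y_s)\;\le\;W+(K+1)M.$$

So $\sum_s y_s\le W+2M$, and (3) gives (2).

Finally, $W\ge W/2\ge \frac12 NIR/M^{1-1/N}-M$. This implies (1), because $3^{2-1/N}>2$. ∎

**Corollary 4.1.** *In a parallel MTTKRP algorithm, some processor performs at least*

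$$\max\left(\frac{NIR}{PM^{1-1/N}}-2M,\quad \frac{1}{3^{2-1/N}}\,\frac{NIR}{PM^{1-1/N}}-M\right)$$

*sends and receives.*

*Proof.* Some processor executes at least $IR/P$ iterations. Apply the preceding proof to its instructions, with $IR/P$ in place of $IR$ in (3). ∎

### C. Memory-Independent Lower Bounds

We now allow local memories of any size and restrict the data distribution as in [1]. For $\gamma,\delta\ge1$, put

$$D_X=\frac{\gamma I}{P},\qquad D_A=\delta\sum_{k=1}^N\frac{I_kR}{P}.$$

Call a parallel algorithm *$(\gamma,\delta)$-balanced* if each processor starts with at most $D_X$ tensor entries, and the input matrix entries it starts with and the output entries it ends with number at most $D_A$ in total.

Choose a processor that executes at least $IR/P$ iterations. Suppose it touches $x$ tensor entries and $y$ matrix entries and performs $W$ sends and receives. Lemma 4.1 and Fact 4.1, applied to its whole instruction stream, give

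$$x^{1-1/N}y\ge\frac{NIR}{P},\qquad W\ge\max(x-D_X,0)+\max(y-D_A,0). \tag{4}$$

Both theorems below are read off from (4).

**Theorem 4.2.** *Let $\lambda=N/(2N-1)$ and $c_N=\lambda^{-\lambda}(1-\lambda)^{-(1-\lambda)}$. In a $(\gamma,\delta)$-balanced algorithm, some processor performs at least*

$$c_N\left(\frac{NIR}{P}\right)^{\frac{N}{2N-1}}-D_X-D_A$$

*sends and receives.*

*Proof.* Since $1-\lambda=(1-1/N)\lambda$, weighted AM-GM gives

$$x+y\ge\Big(\frac{x}{1-\lambda}\Big)^{1-\lambda}\Big(\frac y\lambda\Big)^{\lambda}=c_N\big(x^{1-1/N}y\big)^{\lambda}.$$

Apply (4). ∎

**Theorem 4.3.** *In a $(\gamma,\delta)$-balanced algorithm, some processor performs at least*

$$\min\left(\Big(\frac{2}{3\gamma}\Big)^{1-1/N}NR\Big(\frac IP\Big)^{1/N}-D_A,\quad \frac{\gamma I}{2P}\right)$$

*sends and receives.*

*Proof.* If $x\ge\frac32D_X$, then $W\ge\frac12D_X$. Otherwise (4) gives $y\ge (NIR/P)\big(\frac32D_X\big)^{-(1-1/N)}$, and $W\ge y-D_A$ is then at least the first term of the minimum. ∎

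## V. Algorithms

To measure how much Theorem 4.1 gives away, we recall the blocked algorithm of [1]. Choose an integer $b$ with $b^N+Nb<M$, and load the tensor one block of side $b$ at a time. For each block and each $r$, load the $N$ matching subcolumns of the matrices, perform the iterations, and store the output subcolumn. The number of loads and stores is at most

$$I+(N+1)\,Rb\prod_{k=1}^N\left\lceil\frac{I_k}{b}\right\rceil. \tag{5}$$

## VI. Discussion

### A. Sequential Case

Fix $N$, and let $M$, $R/M^{1-1/N}$, and every $I_k/M^{1/N}$ tend to infinity. With the largest admissible $b$, the cost (5) is $(N+1+o(1))\,IR/M^{1-1/N}$. The bound (2) is $(N-o(1))\,IR/M^{1-1/N}$. Our constant is therefore within a factor $1+1/N$ of the best possible.

The term $2M$ in (2) comes only from the first and last cuts. If fast memory is empty at both, the same proof gives $W\ge NIR/M^{1-1/N}$. The proof also makes no use of density. For a sparse tensor whose zero entries are skipped, it holds with $I$ replaced by the number of nonzeros.

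### B. Parallel Case

Theorems 4.2 and 4.3 are stated in the arXiv version of [1] with $2$ in place of $c_N$ and with $\sqrt{2/(3\gamma)}$ in place of $(2/(3\gamma))^{1-1/N}$. The derivations there reach our constants, which are then rounded in the wrong direction. One example shows that the stated versions are false.

Let $m$ be a multiple of $N-1$, and put $\rho=m^{N-1}/(N-1)$. Take all $I_k=m$ and $R=P\rho$. Give each processor the whole tensor and its own $\rho$ columns of every matrix. This algorithm is $(P,1)$-balanced and needs no communication. Each processor has

$$x=D_X=m^N,\qquad y=D_A=Nm\rho,\qquad x^{1-1/N}y=\frac{NIR}{P}.$$

*Theorem 4.2.* Here $x/(1-\lambda)=y/\lambda$, so AM-GM is an equality and our bound is exactly zero. No constant larger than $c_N$ is therefore valid, even for $P=1$. Since $\lambda\ne\frac12$, strict AM-GM gives $c_N<\lambda\cdot\frac1\lambda+(1-\lambda)\cdot\frac1{1-\lambda}=2$. For example, $c_2\approx1.89$.

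*Theorem 4.3.* The two versions agree for $N=2$. With the square root, the bound in this example would be

$$\min\left(Nm\rho\Big(\sqrt{2/3}\;P^{1/2-1/N}-1\Big),\ \frac{m^N}{2}\right),$$

which is positive whenever $N\ge3$ and $P\ge4$.

These corrections concern only the two memory-independent theorems. The main theorem (1) and its parallel corollary hold exactly as stated in [1].

## VII. Conclusion

The communication lower bound for MTTKRP rests on two counts. In a segment that uses $M$ tensor entries, the matrix entries support at most $M^{1-1/N}/N$ iterations each on average. The $M$ tensor entries offset the $M$ values carried across a cut, so the total number of matrix entries touched, summed over segments, exceeds the communication by at most $2M$.

Our bound charges an output entry once per segment, whereas the blocked algorithm both loads and stores it. This accounts for the gap between $N$ and $N+1$. For $N=2$ the lower constant is attained [7]. We leave open the exact constant for $N\ge3$ when both loads and stores are counted.
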